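\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{How much can tighter cuts save when globally solving the
Gromov-Wasserstein problem in low dimensions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cutting plane algorithm of Ryner, Kronqvist and Karlsson solves the
Gromov-Wasserstein problem with squared Euclidean distances, for point clouds in
$\mR^{\ell_x}$ and $\mR^{\ell_y}$, in a space of dimension $r=\ell_x\ell_y+1$.
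For fixed dimensions and an additive tolerance $\eps$, we compare its number of
iterations $T$ with the smallest number $N$ of arbitrary linear cuts in that
space which certify the same tolerance. We construct point clouds, in every pair
of dimensions, with $T\gtrsim N^{\lfloor r/2\rfloor}$, and prove that this
exponent is the largest possible. We also show that a fixed $k$-dimensional
manifold of nearly optimal solutions forces $N\gtrsim\eps^{-k/(2(r-k))}$. Our
point clouds attain this bound for every $k$, up to rounding $k/(r-k)$ upwards.
For two sufficiently fine discretizations of a ball in $\mR^\ell$ the algorithm
takes $\Theta(\eps^{-\ell(\ell-1)/4})$ iterations, whereas
$\Theta(\eps^{-(\ell-1)/2})$ cuts are necessary and sufficient, and each can be
computed by sorting. In contrast, no choice of cuts reduces the number of extreme
points by more than a polylogarithmic factor.
\end{abstract}

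\section{Introduction}

The Gromov-Wasserstein problem \cite{memoli,peyre} compares two objects through
their internal distances, and is therefore useful when the objects have no common
frame of reference. It is a nonconvex problem, and nearly symmetric objects have
many competing matchings. Finding a good matching is then only part of the task,
since one must also rule out all the others.

Ryner, Kronqvist and Karlsson \cite{rkk} showed how to do this for point clouds
in $\mR^{\ell_x}$ and $\mR^{\ell_y}$ with squared Euclidean distances. They
project the couplings to a space of dimension $r=\ell_x\ell_y+1$ and refine an
outer approximation of the image. Each iteration solves one optimal transport
problem and adds a cut whose normal is the gradient of the objective. They prove
convergence without a rate. They also observe that rotational freedom makes
instances harder and that the number of extreme points becomes a bottleneck, and
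they propose tighter cuts as future work. Soubrier et al.\ \cite{soubrier} have
since chosen the cuts by a sandwich rule, and obtained a bound of
$O(\eps^{-\ell^2})$ iterations for tolerance $\eps$ and $\ell_x=\ell_y=\ell$.
Neither result says how far the cuts are from the best ones for a given instance.

In this paper we compare the number of iterations $T$ of the algorithm in
\cite{rkk} with the smallest number $N$ of linear inequalities that certify the
same tolerance. No rule for selecting cuts in the projected space can use fewer
than $N$. Throughout, the dimensions are fixed and the tolerance is additive. The
parameter $\kappa$, defined in \eqref{eq:kappa}, is of order $\eps^{-1/2}$ for
normalized data. Our contributions are the following.

\begin{itemize}
\item For all $\ell_x,\ell_y$, all $1\le k<r$ and all small $\eps$, we construct
point clouds with $T\asymp\eps^{-k/2}$ and
$N\lesssim\eps^{-\lceil k/(r-k)\rceil/2}$ (Theorem~\ref{thm:example}).

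\item We prove that $T\lesssim N^{\lfloor r/2\rfloor}\log\kappa$ on every
instance, and the construction shows that the exponent is exact. It equals $2$
for planar data and $5$ for three-dimensional data. The largest possible ratio
$T/N$ is $\kappa^{\,r-\Theta(\sqrt r)}$ (Theorem~\ref{thm:general} and
Corollary~\ref{cor:sharp}).

\item If the nearly optimal solutions include a fixed $k$-dimensional manifold,
then $N\gtrsim\eps^{-k/(2(r-k))}$ (Theorem~\ref{thm:manifold}). This matches the
construction whenever $r-k$ divides $k$.

\item We determine the orders of both $T$ and $N$ for fine discretizations of a
rotationally symmetric object such as a ball. Here cuts computed by sorting are
optimal up to a constant factor, and $T\asymp N^{\ell/2}$
(Theorem~\ref{thm:round}).

\item Tighter cuts cannot remove the bottleneck of extreme points. The algorithm
already generates the fewest possible, up to a power of $\log\kappa$
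(Proposition~\ref{prop:vertices}).
\end{itemize}

Several of our tools have precedents. The function $g$ below is the variational
form of the problem studied in \cite{zhang}. Counting iterations by packing the
nearly optimal set is standard in global optimization, see \cite{du} for branch
and bound and \cite{bachoc} for instance-wise bounds in Lipschitz optimization.
It is also known that giving each term of a separable convex function its own
variable can greatly reduce the number of cuts \cite{tawarmalani,hijazi}. Our
construction borrows that idea. No variables may be added here, so we make entries
of the cross-covariance matrix play their role. In the other direction, the main
new step is Proposition~\ref{prop:anchor}, which leads to bounds on $N$ that
depend on the tolerance and do not follow from counting vertices.

Section~\ref{sec:setting} describes the algorithm and the certificates.
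Section~\ref{sec:example} contains the construction and Section~\ref{sec:limits}
the lower bounds on $N$. Section~\ref{sec:round} treats rotationally symmetric
data.

\section{The cutting plane algorithm and optimality certificates}
\label{sec:setting}

Put $m=\ell_x\ell_y$ and $r=m+1$. We identify $\mR^{\ell_x\times\ell_y}$ with
$\mR^m$ and write $\|\cdot\|$ for the Euclidean norm. Unless stated otherwise,
the constants $c,C>0$ and those implicit in $O$, $\lesssim$ and $\asymp$ depend
only on $\ell_x$ and $\ell_y$.

Let $\mu$ and $\nu$ be the uniform probability measures on two centered clouds of
$n$ points. By \cite[Sections 3 and 4]{rkk}, the Gromov-Wasserstein problem is
equivalent to
\[
\varphi^*=\max_{(W,w)\in\cF}\varphi(W,w),\qquad \varphi(W,w)=\|W\|^2+w,
\]
where
\begin{equation}\label{eq:F}
\cF=\Big\{\Big(\int xy^T\,d\pi,\ \frac12\int\|x\|^2\|y\|^2\,d\pi\Big):
\pi\text{ is a coupling of }\mu\text{ and }\nu\Big\}.
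\end{equation}
We have changed the sign of the objective and divided the variables $W$ and $w$
of \cite{rkk} by $2n$ and $4n^2$. This is harmless, since the algorithm commutes
with the scalings $(W,w,\eps)\mapsto(tW,t^2w,t^2\eps)$.

We also use \eqref{eq:F} for general centered measures with compact support. If
all measures lie in a ball of radius $R\ge1$ about the origin, then moving $\mu$
and $\nu$ by at most $t$ in the $1$-Wasserstein distance moves $\cF$ by $O(R^3t)$
in the Hausdorff distance. This follows by gluing couplings, because the
integrands are $O(R^3)$-Lipschitz.

Define
\begin{equation}\label{eq:g}
g(Z)=\max_{\cF}\{2\langle Z,W\rangle+w\}-\|Z\|^2
=\max_{\cF}\{\varphi(W,w)-\|W-Z\|^2\}.
\end{equation}
The algorithm of \cite{rkk} starts from the smallest axis-parallel box $P_0$ that
contains $\cF$. Iteration $i=1,2,\dots$ consists of three steps.
\begin{enumerate}
\item Find a maximizer $(W_i,w_i)$ of $\varphi$ on $P_{i-1}$, and let $U_i$ be
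its value.
\item Solve the transport problem \eqref{eq:g} for $Z=W_i$. This gives a point of
$\cF$, whose objective value is at least $g(W_i)$.
\item Obtain $P_i$ from $P_{i-1}$ by adding the \emph{gradient cut}
\begin{equation}\label{eq:cut}
\varphi(W,w)-\|W-W_i\|^2\le g(W_i),
\end{equation}
which is linear in $(W,w)$ with normal $(2W_i,1)$.
\end{enumerate}
The algorithm stops at the first iteration $T$ in which $U_T$ exceeds the best
value found in $\cF$ by at most $\eps>0$. Our results hold however ties are
broken. Let $\cB$ be the projection of $P_0$ to the $W$-space, let $D$ be its
diameter, and put
\begin{equation}\label{eq:kappa}
\kappa=2+D/\sqrt\eps .
\end{equation}

A \emph{certificate} is a polyhedron $P\subset\mR^r$ that contains $\cF$ and on
which $\varphi\le\varphi^*+\eps$. We let $N$ be the smallest number of linear
inequalities that define a certificate. The polytope $P_{T-1}$ is a certificate,
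so $N<T+2r$. The only possible recession direction of a certificate is $(0,-1)$.
Hence every function $2\langle Z,W\rangle+w$ attains its maximum on a certificate
at an extreme point.

\subsection{Separation of the iterates}

For any $U\ge\varphi^*$, the function
$\sqrt{U-g(Z)}=\min_\cF(\|Z-W\|^2+U-\varphi(W,w))^{1/2}$ is $1$-Lipschitz in $Z$.
In particular this holds for
\[
\rho(Z)=\sqrt{\varphi^*+\eps-g(Z)}.
\]
We also write $\Delta_j=\sqrt{U_j-g(W_j)}$.

\begin{prop}\label{prop:sep}
For $j<T$ we have $\Delta_j>\sqrt\eps$ and $\rho(W_j)\le\sqrt2\,\Delta_j$, and
$\|W_i-W_j\|\ge\Delta_j/2$ for all $i<j$.
\end{prop}

\begin{proof}
Iteration $j$ finds a value of at least $g(W_j)$ and does not stop, so
$\Delta_j^2>\eps$. Since $U_j\ge\varphi^*$, it follows that
$\rho(W_j)^2\le\Delta_j^2+\eps\le2\Delta_j^2$. The point $(W_j,w_j)$ satisfies
cut $i$, which says that $\sqrt{U_j-g(W_i)}\le\|W_i-W_j\|$. The Lipschitz
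property with $U=U_j$ now gives $\Delta_j\le2\|W_i-W_j\|$.
\end{proof}

Thus $\sqrt\eps<\Delta_j\le2D$ for $1<j<T$. We divide these iterations into
$O(\log\kappa)$ \emph{levels}
\[
J_\delta=\{j:\ 1<j<T,\ \delta\le\Delta_j<2\delta\},\qquad
\delta=\sqrt\eps,\ 2\sqrt\eps,\ 4\sqrt\eps,\ \dots,\quad\delta\le2D.
\]
The iterates in $J_\delta$ are $\delta/2$-separated and satisfy $\rho<3\delta$.
In particular $T$ is finite. Suppose that $D\lesssim1$ and that $\cM$ is a fixed
cube or compact submanifold of dimension $k\ge1$. If
$\rho\ge\dist(\cdot,\cM)$ on $\cB$, then $|J_\delta|\lesssim\delta^{-k}$, with a
constant depending on $\cM$. Summing over the levels gives
\begin{equation}\label{eq:packing}
\rho\ge\dist(\cdot,\cM)\text{ on }\cB\quad\Longrightarrow\quad
T\lesssim\eps^{-k/2}.
\end{equation}

\section{Point clouds with short certificates}\label{sec:example}

We now construct instances whose nearly optimal matrices $W$ fill a
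$k$-dimensional cube. The other $m-k$ entries of $W$ are so small that the
gradient cuts hardly involve them. Each of them, however, records the part of $w$
that belongs to one group of coordinates of the cube. A certificate that uses
these entries can treat the groups separately.

\begin{thm}\label{thm:example}
Let $\ell_x,\ell_y\ge1$ and $1\le k\le m$. There is a $k$-dimensional cube
$\cM\subset\mR^m$ with the following property. For every sufficiently small
$\eps>0$ there are centered clouds of $n\le\eps^{-C}$ points in $\mR^{\ell_x}$
and $\mR^{\ell_y}$ for which $D\asymp1$, $g\ge\varphi^*-\eps$ on $\cM$, and
\[
T\asymp\eps^{-k/2},\qquad N\lesssim\eps^{-\lceil k/(r-k)\rceil/2}.
\]
\end{thm}

\subsection{A partition of the matrix entries}

Put $p=r-k$, and write $k=k_1+\dots+k_p$ with integers
$0\le k_q\le\lceil k/p\rceil$. Note that $m=k+p-1$.

\begin{prop}\label{prop:partition}
The positions of an $\ell_x\times\ell_y$ matrix can be divided into
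\emph{auxiliary} positions $t_1,\dots,t_{p-1}$ and groups $G_1,\dots,G_p$ of
\emph{main} positions, with $|G_q|=k_q$, so that the following holds. If $q<p$,
$(a,b)\in G_q$ and $t_q=(a',b')$, then $a=a'$, or $b=b'$, or both $(a,b')$ and
$(a',b)$ are main positions.
\end{prop}

\begin{proof}
By symmetry assume that $\ell_x\le\ell_y$. If $p\le\ell_x$, take $t_q=(q,q)$ and
form the groups arbitrarily. When $a\ne q$ and $b\ne q$, the positions $(a,q)$
and $(q,b)$ are off the diagonal and hence main.

If $p>\ell_x$, then $k_q+1\le\lceil r/p\rceil\le\ell_y$. Traverse the rows in
order, alternately from the left and from the right. Cut this path into segments
of lengths $k_1+1,\dots,k_{p-1}+1,k_p$. The last segment is $G_p$. For $q<p$ we
choose $t_q$ in segment $q$ and let the rest of the segment be $G_q$. If the
segment lies in one row, any choice works. Otherwise it consists of two parts in
adjacent rows, both extending from the same end column. Let $t_q$ be the position
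in that column which belongs to a longest part. For $(a,b)$ in the other part
with $b\neq b'$, both $(a,b')$ and $(a',b)$ then lie in $G_q$.
\end{proof}

Number the main positions $j=1,\dots,k$. We write $W[j]$, $W[t_q]$ and $W[G_q]$
for the corresponding entries and subvectors of $W$. We identify $u\in\mR^k$ with
the matrix that has main entries $u$ and auxiliary entries zero, and set
$\cM=[-1,1]^k$.

\subsection{The point clouds}

\begin{prop}\label{prop:clouds}
For every sufficiently small $\eta>0$ there are centered clouds of
$n\le\eta^{-C}$ points and a number $w_0$ such that the following holds.
\begin{enumerate}
\item[(a)] For every $(W,w)\in\cF$ there are $u\in[-1,1]^k$ and $v\in[-2,2]^k$,
with $v_j\le1-u_j^2$ for all $j$, such that
\begin{gather*}
W[j]=u_j+O(\eta),\qquad W[t_q]=\frac{\eta^2}{2}\sum_{j\in G_q}v_j+O(\eta^3),\\
w\le w_0+\sum_{j=1}^k v_j+O(\eta^3).
\end{gather*}
\item[(b)] For every $u\in\cM$, the point $(u,\ w_0+k-\|u\|^2)$ is within
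$O(\eta)$ of $\cF$.
\end{enumerate}
\end{prop}

\begin{proof}
We first construct measures $\mu$ and $\nu$, and discretize them at the end. Put
$R=\eta^{-3}$ and $R_j=R^j$ for $1\le j\le k$. For each main position $j$, both
measures have a component of mass $R_j^{-2}$ near the sphere of radius $R_j$,
which we call class $j$. Let $\tau$ and $\sigma$ be uniform signs and let $s$ be
uniform on $[-1,1]$, all independent. The two components of class $j$ are
distributed as
\[
x=(R_j^2+2R_js)^{1/2}\,\xi,\qquad y=(R_j^2+2R_j\sigma)^{1/2}\,\sigma\zeta,
\]
for unit vectors $\xi,\zeta$ defined as follows. Let $j$ be the position
$(a,b)\in G_q$, and let $t_q=(a',b')$ if $q<p$. Then
\[
\begin{array}{lll}
q=p: & \xi=\tau e_a, & \zeta=e_b,\\[2pt]
b=b': & \xi=\tau\sqrt{1-\eta^4s^2}\,e_a+\eta^2s\,e_{a'}, & \zeta=e_b,\\[2pt]
a\ne a',\ b\ne b': & \xi=\tau\sqrt{1-\eta^2s^2}\,e_a+\eta s\,e_{a'}, &
\zeta=\sqrt{1-\eta^2}\,e_b+\eta e_{b'}.
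\end{array}
\]
In the remaining case $a=a'$, we use the second line with the roles of $x$ and
$y$, and of rows and columns, exchanged. The labels $\tau,s,\sigma$ are
determined by the points. By Proposition~\ref{prop:partition}, for any $x$ and
$y$ in class $j$ the matrix $xy^T/R_j^2$ has
\begin{equation}\label{eq:entries}
\begin{array}{ll}
\tau\sigma+O(\eta)\text{ in position }j, &
O(\eta)\text{ in the other main positions},\\[2pt]
\eta^2s\sigma+O(\eta^3)\text{ in position }t_q, &
0\text{ in the other auxiliary positions}.
\end{array}
\end{equation}
If $q=p$, all its auxiliary entries are zero.

The vectors $\xi$ and $\sigma\zeta$ have mean zero and the radii are $R_j+O(1)$.
Thus each class contributes $O(R^{-2})$ to the means of $\mu$ and $\nu$. We place
the remaining mass at single points $x_0$ and $y_0$, of norm $O(R^{-2})$, so that
both measures are centered. These points form class $0$, and we put $R_0=0$.

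Let $\pi$ be any coupling. For $j\ge1$ let $\pi_j$ be its restriction to the
pairs in which both points are in class $j$, and define
\[
u_j=R_j^2\int\tau\sigma\,d\pi_j\in[-1,1],\qquad
v_j=2R_j^2\int s\sigma\,d\pi_j\in[-2,2].
\]
The marginals of $R_j^2\pi_j$ are dominated by the distributions above. Therefore
\[
2zu_j+v_j\le2\,\mE|z\tau+s|=1+z^2\qquad\text{for }|z|\le1,
\]
and $z=u_j$ gives $v_j\le1-u_j^2$. Conversely, given $z\in[-1,1]^k$, couple each
class to itself, using the rule $\sigma=\sign(z_j\tau+s)$ in class $j\ge1$. This
sign is uniform, so the marginals are correct, and the coupling has $u_j=z_j$ and
$v_j=1-z_j^2$.

Next we compute $W$. Pairs that join two classes $1\le i<j$ have mass
$O(R_j^{-2})$, so they contribute $O(R_i/R_j)=O(\eta^3)$. Pairs with a point in
class $0$ contribute $O(R^{-2})$. Together with \eqref{eq:entries}, this gives
the two formulas for $W$ in (a).

To compute $w$, put $A(x)=\|x\|^2-R_j^2$ and $B(y)=\|y\|^2-R_j^2$ on class
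$j\ge0$. If $x$ and $y$ are in the same class, then
$(\|x\|^2-\|y\|^2)^2=A^2+B^2-2AB$. If they are in different classes, the larger
index being $j$, then
\[
(\|x\|^2-\|y\|^2)^2\ge R_j^4/4\ge8R_j^2\ge A^2+B^2.
\]
Insert these relations in the identity
$2\|x\|^2\|y\|^2=\|x\|^4+\|y\|^4-(\|x\|^2-\|y\|^2)^2$. With
$w_0=\frac14\int(\|x\|^4-A^2)\,d\mu+\frac14\int(\|y\|^4-B^2)\,d\nu$ we obtain
\[
w\le w_0+\frac12\int_{\text{same class}}AB\,d\pi
=w_0+\sum_{j=1}^kv_j+O(R^{-8}),
\]
with equality when $\pi$ couples each class to itself. This proves (a) and (b)
for $\mu$ and $\nu$.

Finally, both measures lie in a ball of radius $2R^k$. Round locations and masses
to fine grids and recenter. This gives uniform clouds of a common size
$n\le\eta^{-C}$ within $1$-Wasserstein distance $\eta^3R^{-3k}$ of $\mu$ and
$\nu$, and a small perturbation makes the points distinct. The set $\cF$ moves by
$O(\eta^3)$, which preserves (a) and (b).
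\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}

\begin{proof}
Take the clouds of Proposition~\ref{prop:clouds} with $\eta=c\eps$, where $c$ is
a small constant. By (a) and (b) we have $\varphi^*=w_0+k+O(\eta)$, and $\cB$ is
within Hausdorff distance $O(\eta)$ of $\cM$. In particular $D\asymp1$. By (b)
and \eqref{eq:g},
\begin{equation}\label{eq:flat}
g\ge\varphi^*-O(\eta)\ge\varphi^*-\eps\qquad\text{on }\cB\cup\cM.
\end{equation}

\emph{The number of iterations.} On $\cB$ we have
$\rho\ge\sqrt\eps\ge\dist(\cdot,\cM)$, so $T\lesssim\eps^{-k/2}$ by
\eqref{eq:packing}. For the lower bound, consider the points
\[
(u,\ \varphi^*+2\eps-\|u\|^2),\qquad u\in[1/4,1/2]^k.
\]
They lie in $P_0$. Indeed, the product coupling has $W=0$, so the range of each
auxiliary entry contains $0$. By (b), the ranges of the main entries and of $w$
contain $[-1,1]$ and $[w_0,w_0+k]$ up to errors of $O(\eta)$. The points have
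objective value $\varphi^*+2\eps$, so each of them violates a cut \eqref{eq:cut}
with $i<T$. By \eqref{eq:flat} this requires $\|u-W_i\|^2<3\eps$. Hence $T-1$
balls of radius $\sqrt{3\eps}$ cover $[1/4,1/2]^k$, and $T\gtrsim\eps^{-k/2}$.

\emph{The certificate.} Define the affine functions
\[
L_q=2W[t_q]/\eta^2\quad(q<p),\qquad L_p=w-w_0-\sum_{q<p}L_q .
\]
By (a), every point of $\cF$ satisfies $L_q\le\sum_{j\in G_q}v_j+O(\eta)$ for all
$q\le p$, and therefore $L_q+\|W[G_q]\|^2\le k_q+C\eta$. It follows that the
linear inequalities
\begin{equation}\label{eq:deep}
L_q+2\langle z,W[G_q]\rangle-\|z\|^2\le k_q+C\eta
\end{equation}
are valid on $\cF$ for all $z\in\mR^{k_q}$. Let $P$ be the intersection of $P_0$
with these inequalities, for $q=1,\dots,p$ and for $z$ in a $\sqrt\eta$-net of
$[-2,2]^{k_q}$. This uses $O(\eta^{-\lceil k/p\rceil/2})$ inequalities. At a
point of $P$, the choice of $z$ nearest to $W[G_q]$ in \eqref{eq:deep} gives
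$L_q+\|W[G_q]\|^2\le k_q+(C+1)\eta$. We sum over $q$ and use that
$\sum_qL_q=w-w_0$ and that the auxiliary entries are $O(\eta^2)$ on $P_0$. The
result is $\varphi\le w_0+k+O(\eta)\le\varphi^*+\eps$, so $P$ is a certificate.
\end{proof}

\section{Limits on what other cuts can save}\label{sec:limits}

The bounds in this section hold for every compact convex set $\cF$, and so for
all point clouds, centered or not. For an extreme point $v=(W_v,w_v)$ of a
certificate $P$, define the \emph{cell}
\[
C_v=\{Z\in\mR^m:\ v\text{ maximizes }2\langle Z,W\rangle+w\text{ on }P\}.
\]
The cells are convex polyhedra with disjoint interiors, and they cover $\mR^m$.
For $Z\in C_v$ we have $g(Z)\le\varphi(v)-\|Z-W_v\|^2$, since $\cF\subset P$. As
$\varphi(v)\le\varphi^*+\eps$, this gives
\begin{equation}\label{eq:cell}
\|Z-W_v\|\le\rho(Z)\qquad\text{for }Z\in C_v.
\end{equation}
In general it takes $r$ inequalities to specify an extreme point. The next
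proposition will let us locate a thin cell approximately with fewer.

\begin{prop}\label{prop:anchor}
Let $P$ be a certificate defined by $N$ inequalities, and let $1\le p\le m$.
There is a set $\mathcal A_p\subset\mR^m$ of at most $(N+1)^p$ points with the
following property. If an affine subspace $H\subset\mR^m$ of codimension $p-1$
meets a cell $C_v$, then some $Z'\in H\cap C_v$ satisfies
$\dist(Z',\mathcal A_p)\le\|Z'-W_v\|$.
\end{prop}

\begin{proof}
Write the inequalities as $2\langle Z_i,W\rangle+\alpha_iw\le\beta_i$. For an
index set $I$ with $|I|\le p$, let $S_I\subset\mR^r$ be the affine subspace on
which the inequalities in $I$ hold with equality. If $\varphi$ attains its
minimum on $S_I$, then all minimizers have the same $W$-component, by strict
convexity of $\|W\|^2$. Let $\mathcal A_p$ be the set of these components.

By linear programming duality, $Z\in C_v$ if and only if
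$(Z,1)=\sum_i\lambda_i(Z_i,\alpha_i)$ for some $\lambda\ge0$ supported on the
inequalities that are active at $v$. The conditions $\sum_i\lambda_i\alpha_i=1$
and $\sum_i\lambda_iZ_i\in H$ are $p$ linear equations in such a $\lambda$. They
have a nonnegative solution, and hence one whose support $I$ has at most $p$
elements. For this solution put $Z'=\sum_i\lambda_iZ_i\in H\cap C_v$.

The function $2\langle Z',W\rangle+w$ is constant on $S_I$. Thus $\varphi$ equals
$\|W-Z'\|^2$ plus a constant on $S_I$, and it attains its minimum where $W$ is
closest to $Z'$. This $W$ belongs to $\mathcal A_p$. Since $v\in S_I$, its
distance to $Z'$ is at most $\|W_v-Z'\|$.
\end{proof}

\subsection{Manifolds of nearly optimal solutions}

By \eqref{eq:g}, the inequality $g(Z)\ge\varphi^*-\eps$ holds whenever $Z$ is the
matrix $W$ of an $\eps$-optimal coupling. A continuous family of such matrices
gives a lower bound for every choice of cuts.

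\begin{thm}\label{thm:manifold}
Let $\cM\subset\mR^m$ be a nonempty $C^1$ submanifold of dimension $k\ge1$. There
are $c,\eps_0>0$, depending only on $\cM$, such that for $\eps<\eps_0$ every
instance with $g\ge\varphi^*-\eps$ on $\cM$ has
\[
N\ge c\,\eps^{-k/(2(r-k))}.
\]
\end{thm}

\begin{proof}
Let $\cM'$ be a closed coordinate ball in $\cM$, and let $H_Z$ be the affine
tangent space of $\cM$ at $Z$. There is $s_0>0$ such that
$\dist(Z',\cM)\le\|Z'-Z\|/2$ whenever $Z\in\cM'$, $Z'\in H_Z$ and
$\|Z'-Z\|\le s_0$. Put $\delta=\sqrt{2\eps}$, so that $\rho\le\delta$ on $\cM$,
and assume that $4\delta<s_0$.

Take a certificate with $N$ inequalities. Let $Z\in\cM'$ and let $C_v$ be a cell
that contains $Z$. If $Z'\in H_Z\cap C_v$ and $\|Z'-Z\|\le s_0$, then
\eqref{eq:cell} and the Lipschitz property of $\rho$ give
\[
\|Z'-Z\|\le\rho(Z')+\rho(Z)\le\tfrac12\|Z'-Z\|+2\delta,
\]
so $\|Z'-Z\|\le4\delta$. The set $H_Z\cap C_v$ is convex and $4\delta<s_0$, so
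all of it lies within $4\delta$ of $Z$, and hence within $5\delta$ of $W_v$. The
codimension of $H_Z$ is $m-k$. Proposition~\ref{prop:anchor} with $p=r-k$
therefore gives $\dist(Z,\mathcal A_p)\le9\delta$. Thus $(N+1)^{r-k}$ balls of
radius $9\delta$ cover $\cM'$, and any such cover has at least $c\delta^{-k}$
balls.
\end{proof}

\subsection{Arbitrary instances}

In general the nearly optimal set need not resemble a manifold. We then separate
the cells according to their shape. We use two classical results. By the upper
bound theorem \cite{mcmullen}, a polyhedron in $\mR^r$ defined by $N$
inequalities has $O(N^{\lfloor r/2\rfloor})$ extreme points. By John's theorem
\cite{john}, every convex body in $\mR^m$ contains an ellipsoid whose dilation by
the factor $m$ about its center contains the body.

\begin{thm}\label{thm:general}
For every instance and every $\eps>0$,
\begin{align}
T&\lesssim N^{\lfloor r/2\rfloor}\log\kappa,\label{eq:power}\\
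T&\lesssim\kappa^{m^2/(m+p)}\,N^{p^2/(m+p)}\qquad\text{for }p=0,1,\dots,m.
\label{eq:tradeoff}
\end{align}
\end{thm}

\begin{proof}
Take a certificate with $N$ inequalities. By \eqref{eq:cell}, every iterate in
$J_\delta$ is within $3\delta$ of $W_v$ for some extreme point $v$. These
iterates are $\delta/2$-separated, so each $v$ accounts for $O(1)$ of them. There
are $O(\log\kappa)$ levels, and \eqref{eq:power} follows from the upper bound
theorem.

If $D=0$, all levels are empty and $T\le2$. For \eqref{eq:tradeoff} we may
therefore scale so that $D=1$. The case $p=0$ follows from
$|J_\delta|\lesssim\delta^{-m}$, so let $p\ge1$. Let $B$ be a ball of radius $2$
centered at a point of $\cB$, and put
$\Omega_\delta=\{Z\in B:\rho(Z)\le\delta\}$. We claim that
\begin{equation}\label{eq:volume}
\vol\Omega_\delta\lesssim(\delta/s)^p+N^ps^m\qquad\text{for all }\delta,s>0.
\end{equation}
This is trivial unless $\delta\le s<1/(4m)$, which we now assume. Cells without
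interior have volume zero and can be ignored. For every other cell that meets
$\Omega_\delta$, let $K_v$ be its intersection with the closed unit ball about
$W_v$. Let $\theta_1\ge\dots\ge\theta_m$ be the semi-axes of a John ellipsoid of
$K_v$. By \eqref{eq:cell}, the set $\Omega_\delta\cap C_v$ lies in $K_v$ and
within $\delta$ of $W_v$.

Suppose first that $\theta_p\ge s$. Measuring widths along the axes of the
ellipsoid gives
\[
\vol(\Omega_\delta\cap C_v)\le(2\delta)^p\prod_{i>p}2m\theta_i
\lesssim(\delta/s)^p\vol K_v .
\]
The sets $K_v$ have disjoint interiors and lie in a ball of radius $4$. Hence
these cells contribute $O((\delta/s)^p)$ in total.

Suppose next that $\theta_p<s$, and let $Z\in\Omega_\delta\cap C_v$. Let $H$ be
the affine subspace through $Z$ parallel to the axes $p,\dots,m$, which has
codimension $p-1$. The set $H\cap K_v$ has diameter at most $2ms$, so it lies
within $\delta+2ms<1$ of $W_v$. By convexity it equals $H\cap C_v$.
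Proposition~\ref{prop:anchor} now gives
$\dist(Z,\mathcal A_p)\le2ms+(\delta+2ms)\le(4m+1)s$. Hence these cells
contribute $O(N^ps^m)$ in total, and \eqref{eq:volume} is proved.

The choice $s=(\delta/N)^{p/(m+p)}$ yields
$\vol\Omega_\delta\lesssim\delta^{mp/(m+p)}N^{p^2/(m+p)}$. The open balls of
radius $\delta/4$ about the iterates in $J_\delta$ are disjoint and lie in
$\Omega_{4\delta}$. Therefore
\[
|J_\delta|\lesssim\delta^{-m}\vol\Omega_{4\delta}
\lesssim\delta^{-m^2/(m+p)}N^{p^2/(m+p)},
\]
and summing the geometric series over the levels proves \eqref{eq:tradeoff}.
\end{proof}

The case $p=0$ is the bound $T\lesssim\kappa^m$, of order
$\eps^{-\ell_x\ell_y/2}$, which is the usual rate for approximating a convex body
in $\mR^r$ by a polytope \cite{dudley}. The other cases say that an instance on
which $T$ is close to this bound cannot have a very short certificate. We now
compare the bounds with the construction.

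\begin{cor}\label{cor:sharp}
Fix any $\ell_x,\ell_y\ge1$.
\begin{enumerate}
\item[(a)] The exponent $\lfloor r/2\rfloor$ in \eqref{eq:power} cannot be
lowered for point clouds, even if any power of $\log\kappa$ is allowed.
\item[(b)] If $r-k$ divides $k$, the clouds of Theorem~\ref{thm:example} have
$N\asymp\eps^{-k/(2(r-k))}$ and $T\asymp N^{r-k}$.
\item[(c)] Every instance has $T/N\lesssim\kappa^{\,r-\lfloor\sqrt m\rfloor}$.
There are point clouds with arbitrarily large $\kappa$ and
$T/N\gtrsim\kappa^{\,r+1-\lceil2\sqrt r\rceil}$.
\end{enumerate}
\end{cor}

\begin{proof}
The clouds of Theorem~\ref{thm:example} have $\kappa\asymp\eps^{-1/2}$. For
$k=\lfloor r/2\rfloor$ they satisfy $N\lesssim\kappa$ and
$T\asymp\kappa^{\lfloor r/2\rfloor}$, which proves (a). Part (b) follows by
applying Theorem~\ref{thm:manifold} to the relative interior of the cube.

For the upper bound in (c), take $p=\lfloor\sqrt m\rfloor$ in
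\eqref{eq:tradeoff}. Then $p^2/(m+p)\le1$ and
$m^2/(m+p)=m-p+p^2/(m+p)\le r-p$. For the lower bound, let
$h=\lceil2\sqrt r\rceil$ and $p=\lfloor h/2\rfloor\le m$. Then
$p(h-p)=\lfloor h^2/4\rfloor\ge r$, so $\lceil r/p\rceil\le h-p$. With $k=r-p$ in
Theorem~\ref{thm:example}, the exponent of $\kappa$ in $T/N$ is at least
$k-\lceil k/p\rceil=r+1-p-\lceil r/p\rceil\ge r+1-h$.
\end{proof}

For example, when $\ell_x=\ell_y=3$ there are clouds on which the algorithm takes
$\Theta(\eps^{-5/2})$ iterations, while $\Theta(\eps^{-1/2})$ cuts are necessary
and sufficient. At the other extreme, the choice $k=m$ gives clouds on which
$T\asymp N\asymp\eps^{-\ell_x\ell_y/2}$, so that no cuts are better than the
gradient cuts by more than a constant factor.

\subsection{The number of extreme points}

The extreme point method in \cite{rkk} maximizes $\varphi$ by maintaining all
extreme points of $P_i$. The savings above do not carry over to this part of the
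work.

\begin{prop}\label{prop:vertices}
Let $E$ be the number of points that are extreme points of at least one of
$P_0,\dots,P_T$. Let $V$ be the smallest number of extreme points of a
certificate. Then $V\le E\lesssim V(\log\kappa)^{\lfloor r/2\rfloor+1}$.
\end{prop}

\begin{proof}
The first inequality holds because $P_{T-1}$ is a certificate. For the second,
take a certificate with $V$ extreme points. For each of them put
\[
I_v=\{1,T\}\cup\{i:\ 1<i<T,\ \|W_i-W_v\|\le4\Delta_i\}.
\]
By separation, $I_v$ contains $O(1)$ indices from each level, so
$|I_v|\lesssim\log\kappa$.

Let $(W,w)$ be an extreme point of $P_j$, and choose $v$ with $W\in C_v$. Suppose
that a cut $i\le j$ with $1<i<T$ is active at $(W,w)$. Since
$P_j\subset P_{i-1}$, we have $\|W-W_i\|^2=\varphi(W,w)-g(W_i)\le\Delta_i^2$. By
\eqref{eq:cell} and Proposition~\ref{prop:sep},
\[
\|W_i-W_v\|\le\Delta_i+\rho(W)\le2\Delta_i+\rho(W_i)\le4\Delta_i,
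\]
so $i\in I_v$. Thus $(W,w)$ is an extreme point of the polytope defined by $P_0$
and the cuts $i\in I_v$ with $i\le j$. For each $v$ there are at most $|I_v|+1$
such polytopes as $j$ varies. Each has $O((\log\kappa)^{\lfloor r/2\rfloor})$
extreme points by the upper bound theorem.
\end{proof}

\section{Application to rotationally symmetric data}\label{sec:round}

The clouds of Section~\ref{sec:example} involve widely separated scales. A
polynomial saving also occurs for fine discretizations of the three-dimensional
ball, which is one of the test shapes in \cite{rkk}. The useful cuts are then
cheap. If the transport cost is a function of $x$ times a function of $y$, the
rearrangement inequality shows that an optimal assignment is found by sorting two
lists of $n$ numbers. We call the resulting inequality a \emph{sorting cut}.

\begin{thm}\label{thm:round}
Let $\ell_x=\ell_y=\ell\ge2$. Let $\mu_0$ be a probability measure on the unit
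ball of $\mR^\ell$ that is invariant under the orthogonal group
$\mathrm O(\ell)$, and under which $\|x\|$ is not almost surely constant. There
is $c>0$ such that the following holds for all sufficiently small $\eps$. If two
centered $n$-point clouds lie in the ball of radius $2$ and are within
$1$-Wasserstein distance $c\eps$ of $\mu_0$, then
\[
T\asymp\eps^{-\ell(\ell-1)/4},\qquad N\asymp\eps^{-(\ell-1)/2}.
\]
Moreover, $O(\eps^{-(\ell-1)/2})$ sorting cuts, with directions that do not
depend on the clouds, form a certificate. The constants depend on $\mu_0$.
\end{thm}

\begin{proof}
Put $a=\int x_1^2\,d\mu_0$, $b=\frac12\int\|x\|^4d\mu_0$ and
$b'=\frac12(\int\|x\|^2d\mu_0)^2<b$. Let $\cF_0$ be the set \eqref{eq:F} for
$\mu=\nu=\mu_0$. By the Cauchy-Schwarz inequality, every $(W,w)\in\cF_0$ has
operator norm $\|W\|_{\rm op}\le a$ and $w\le b$. The set $\cF_0$ contains
$(aQ,b)$ for every $Q\in\mathrm O(\ell)$, and the product coupling gives the
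point $(0,b')$. The Hausdorff distance $\eta$ between $\cF$ and $\cF_0$ is
$O(c\eps)$, so $\varphi^*=\ell a^2+b+O(\eta)$.

\emph{Upper bounds.} Take the supporting inequalities of $\cF$ for the functions
$w$ and $\xi^TWe_j$, where $j=1,\dots,\ell$ and $\xi$ ranges over a
$\sqrt{c\eps}$-net of the unit sphere. These are $O(\eps^{-(\ell-1)/2})$ sorting
cuts. They imply that $w\le b+\eta$ and $\|We_j\|\le(a+\eta)/(1-c\eps/2)$ for all
$j$. Hence they imply $\varphi\le\varphi^*+O(c\eps)$, and they form a certificate
when $c$ is small.

Let $\|Z\|_*$ denote the sum of the singular values of $Z$. For $Z\in\cB$,
\[
g(Z)\le2a\|Z\|_*+b-\|Z\|^2+O(\eta)
=\varphi^*-\dist(Z,a\mathrm O(\ell))^2+O(\eta).
\]
Thus $\rho\ge\dist(\cdot,a\mathrm O(\ell))$ on $\cB$. The group has dimension
$\ell(\ell-1)/2$, so \eqref{eq:packing} gives the upper bound on $T$.

\emph{Lower bounds.} The convex hull of $\mathrm O(\ell)$ is the unit ball of the
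operator norm. Therefore $o=(0,(b+b')/2)$ is an interior point of $\cF_0$. For
small $c$, a comparison of support functions shows that
$\cF\supset o+(1-\eps)(\cF_0-o)$. With $b_\eps=b-\eps(b-b')/2$, this means that
\begin{equation}\label{eq:inner}
((1-\eps)aQ,\ b_\eps)\in\cF\qquad\text{for all }Q\in\mathrm O(\ell).
\end{equation}
Choose $\gamma=C\eps$ so that the points $z_Q=((1+\gamma)aQ,\ b_\eps)$ have
objective value greater than $\varphi^*+\eps$. A certificate must exclude all of
them. Let $Q$ be distributed according to the Haar measure.

Suppose that $\langle Z,W\rangle+\alpha w\le\beta$ is valid on $\cF$ and is
violated by $z_Q$. By \eqref{eq:inner} we have
$(1+\gamma)\langle Z,Q\rangle>(1-\eps)\|Z\|_*$, and in particular $Z\ne0$. For a
singular value decomposition $Z=\sum_is_iu_iv_i^T$ with $s_1\ge\dots\ge s_\ell$,
we get
\begin{equation}\label{eq:svd}
\frac12\sum_{i=1}^\ell s_i\|Qv_i-u_i\|^2=\|Z\|_*-\langle Z,Q\rangle
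\lesssim\eps s_1 .
\end{equation}
Hence $\|Qv_1-u_1\|\lesssim\sqrt\eps$. Since $Qv_1$ is uniform on the sphere, any
valid inequality excludes $z_Q$ with probability $O(\eps^{(\ell-1)/2})$. This
proves the lower bound on $N$.

Now consider the inequalities that define $P_{T-1}$. An iterate $W_j$ with $j<T$
and $\dist(W_j,a\mathrm O(\ell))>a/2$ has $\Delta_j\ge\rho(W_j)/\sqrt2>a/3$. By
Proposition~\ref{prop:sep} there are only $O(1)$ such iterates. Their cuts and
the $2r$ inequalities of $P_0$ together exclude $z_Q$ with probability at most
$1/2$ when $\eps$ is small. Every other iterate has all its singular values in
$[a/2,3a/2]$. For its cut, \eqref{eq:svd} confines $Q$ to a ball of radius
$O(\sqrt\eps)$ about $\sum_iu_iv_i^T$, which has probability
$O(\eps^{\ell(\ell-1)/4})$. These cuts must account for the remaining probability,
which proves the lower bound on $T$.
\end{proof}

For discs, the gradient cuts are thus optimal up to a constant factor. For balls
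in $\mR^3$, the $\Theta(\eps^{-3/2})$ transport problems that the algorithm
solves to certify the optimum can be replaced by $\Theta(\eps^{-1})$ sorting
problems.

\section{Discussion}

The number of transport problems and the number of extreme points respond
differently to tighter cuts. The first can fall to its $\lfloor r/2\rfloor$-th
root and, up to a logarithm, no further. The second can fall by at most a
polylogarithmic factor. Better cuts are therefore useful when $n$ is so large
that the transport problems dominate the cost.

Our examples concern tolerances that are large compared with the discretization
error, so they do not describe the limit $\eps\to0$ for fixed clouds. We exhibit
short certificates for these examples, but we do not give a rule that finds a
shortest certificate on every instance. Two gaps also remain.
Theorems~\ref{thm:example} and~\ref{thm:manifold} differ by the rounding of
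$k/(r-k)$, and the terms of order $\sqrt r$ in Corollary~\ref{cor:sharp}(c)
differ by a factor of two.

\end{document}
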